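\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\x}{\bm x}
\newcommand{\w}{\bm w}
\newcommand{\z}{\bm z}
\newcommand{\xt}{\tilde{\bm x}}
\newcommand{\xb}{\bar{\bm x}}
\newcommand{\wb}{\bar{\bm w}}

\title{Neural Collapse on Imbalanced Datasets\\ from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural collapse (NC) is the state in which every feature coincides with the classifier vector of its class and these vectors form a regular simplex. Li, Xiao, Shen and Huang recently proved that NC describes the minimizers of the class-wise averaged cross-entropy (CE) and binary cross-entropy (BCE) losses, whatever the class sizes. We give a proof of this theorem, under a page long, that treats both losses at once. It consists of one identity: the excess of the loss over its NC value is the gap above a tangent plane plus two squares. The minimizers and their biases can be read off from it, as can a bound for near-minimizers. The same computation proves the two open-set theorems of those authors, and their theorem on contrastive losses follows by drawing the classifier at random from the features.
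\end{abstract}

\section{Introduction}
Neural collapse (NC) was observed by \citet{papyan} late in the training of deep classifiers. The features of each class contract to a point, the points form a simplex equiangular tight frame (ETF), and the classifier vectors line up with them. When the features are free variables and the classes have equal size, this configuration is known to minimize the cross-entropy (CE) loss \citep{lu,ew,graf,zhu21,yaras} and the binary cross-entropy (BCE) loss \citep{li25}.

With unequal class sizes, the minimizers of the usual sample average have other shapes \citep{fang,thrampoulidis,hong}, and reweighting has been studied as a remedy \citep{wang}. The main theorem of \citet{li26} says that averaging within each class first restores NC exactly, for CE and for BCE, with unit vectors and free biases. That paper also treats empty classes and two contrastive losses. For related results on balanced contrastive losses, see \citet{zhu22} and \citet{jeong}.

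The proofs in this area usually build a chain of inequalities and then solve the accumulated equality conditions. The shortest we know for unit features and unit classifier vectors is that of \citet{lu}, which covers CE with one feature per class and no biases. It applies Jensen's inequality twice, bounds a bilinear form through the spectrum of a Kronecker product, and combines the equality cases to find the angles. \citet{zhou22} treat a family of losses with weight decay through the nuclear norm, while BCE received its own argument in \citet{li25}. The main theorem of \citet{li26} is proved by two separate chains, with five auxiliary constants whose values are determined afterwards.

In this paper, we replace the chain by an identity. At the NC decision vector, the gradients of CE and BCE point in the same direction. We expand the loss there, keep the remainder, and complete the square in the linear term. Apart from the nonnegativity of squares, one inequality is used, once. There is no spectral argument, no auxiliary constant to solve for and no separate minimization over the biases. The angles and biases of a minimizer appear as the coordinates of one vector equation. The open-set theorems, which take six further lemmas in \citet{li26}, need only a different point of expansion.

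The ingredients are classical. Tangent lower bounds are a standard way to certify optimal point configurations \citep{cohn}, and the convexity of CE is used in this setting by \citet{ew}. The one-parameter linear bounds of \citet[Lemma B.5]{zhu21} and their analogues in \citet{li26} are tangent planes in another form. \citet{zhou23} proved by the Cauchy--Schwarz inequality that the linear (``unhinged'') loss is minimized at NC, and bounding simplex angles by a squared norm goes back to \citet{rankin}. Our contribution is the identity that joins these facts, and the shorter proofs it gives. None of the cited results is assumed.

\section{Preliminaries}
There are $K\ge2$ classes, indexed by $[K]=\{1,\dots,K\}$. Class $k$ has a list $\mathcal F_k$ of $n_k$ unit feature vectors in $\mathbb R^d$, repetitions allowed, and $\mathcal F=(\mathcal F_k)_k$. The classifier consists of unit vectors $\w_1,\dots,\w_K$, the rows of $\bm W$, and biases $\bm b\in\mathbb R^K$. All of $\bm W,\bm b,\mathcal F$ are free variables, and the scale $\gamma>0$ is fixed. We write $\bm e_k$ for the coordinate vectors of $\mathbb R^K$ and $\bm 1$ for their sum.

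\subsection{Classification}
A feature $\x$ has decision vector $\z(\x)=\gamma\bm W\x-\bm b$. Put $\varphi(t)=\log(1+\e^t)$ and $\sigma(t)=\varphi'(t)=1/(1+\e^{-t})$. The loss $\ell_k(\z)$ of a decision vector with label $k$ is one of
\begin{equation}\label{eq:loss}
\ell_k^{\rm ce}(\z)=\log\sum_{j=1}^K\e^{z_j}-z_k,\qquad
\ell_k^{\rm bce}(\z)=\varphi(-z_k)+\lambda\sum_{j\ne k}\varphi(z_j).
\end{equation}
Ordinary BCE has $\lambda=1$. We allow any $\lambda>0$, since the proof is the same and Section~\ref{sec:cl} uses it.

\subsection{Class-wise averaged losses}
Let $\E$ denote the average obtained by choosing a nonempty class $k$ uniformly and then $\x\in\mathcal F_k$ uniformly. The class-wise averaged losses are
\begin{equation}\label{eq:f}
f_\mu(\bm W,\bm b,\mathcal F)=\E\,\ell_k^{\mu}(\z(\x)),\qquad\mu\in\{\mathrm{ce},\mathrm{bce}\}.
\end{equation}
The center of class $k$ is $\xb_k$, the mean of $\mathcal F_k$. We also set $\xt=\E\x$, $\wb=\E\w_k$ and $\bar b=\E b_k$.

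\section{Main Results}
\subsection{Neural Collapse on Imbalanced Datasets}
For $\lambda=1$, the following is Theorem 1 of \citet{li26} together with its converse.

\begin{theorem}\label{thm:main}
Let $n_k\ge1$ for all $k\in[K]$, and let $d\ge K-1$. Then $f_\mu$ attains its minimum, and it does so exactly when
\begin{align}
\x&=\w_k &&(\x\in\mathcal F_k,\ k\in[K]),\label{eq:nc1}\\
\ip{\w_k}{\w_j}&=-\tfrac1{K-1} &&(j\ne k),\label{eq:nc2}\\
b_k&=b^\star &&(k\in[K]).\label{eq:nc3}
\end{align}
For CE, $b^\star$ is any real number. For BCE, it is the only real root of
\begin{equation}\label{eq:bias}
\e^{\frac{\gamma}{K-1}}\e^{2b}-\big[\lambda(K-1)-1\big]\e^b-\lambda(K-1)\e^\gamma=0.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof shows that, for every $(\bm W,\bm b,\mathcal F)$,
\begin{equation}\label{eq:identity}
\boxed{\;f_\mu-f^\star_\mu=\E D+\frac{\alpha\gamma}{2}\Big(\E\|\x-\xt-\w_k\|^2+\|\xt\|^2\Big).\;}
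\end{equation}
Here $f^\star_\mu$ is the loss at NC, $D\ge0$ is the height of $\ell_k(\z(\x))$ above the tangent plane at the NC decision vector, and
\[
\alpha=\frac{K}{K-1+\e^{\gamma K/(K-1)}}\quad\text{(CE)},\qquad
\alpha=\lambda K\,\sigma\Big(-\frac{\gamma}{K-1}-b^\star\Big)\quad\text{(BCE)}.
\]
Since $\|\x-\w_k\|^2\le2\|\x-\xt-\w_k\|^2+2\|\xt\|^2$, Eq.~\eqref{eq:identity} also gives
$\E\|\x-\w_k\|^2\le4(f_\mu-f_\mu^\star)/(\alpha\gamma)$, with a constant that does not depend on the class sizes.

For CE and ordinary BCE, these quantities have a familiar meaning. The Softmax or Sigmoid output at NC is the smoothed label $(1-\alpha)\bm e_k+\frac\alpha K\bm1$ of \citet{szegedy}. The gap $D$ is the Kullback--Leibler divergence between this label and the actual output, summed over the $K$ binary tasks in the case of BCE. Eq.~\eqref{eq:bias} with $\lambda=1$ says that the $K$ Sigmoid outputs at NC add up to one. Softmax outputs always do, and correspondingly CE places no condition on $b^\star$.

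\subsection{Neural Collapse in Open-set Scenarios}
Now let $\lambda=1$ and $1<K_1<K$. The \emph{known} classes $k\le K_1$ are nonempty. The \emph{unknown} classes $j>K_1$ are empty, but keep their classifier vectors and biases in Eq.~\eqref{eq:loss}. Thus $\E$, $\xt$, $\wb$ and $\bar b$ refer to the known classes only. Let $b^\dag$ be the mean bias of the unknown classes, $r=\|\xt\|$ and $s=\sqrt{1-r^2}$. For $0<q<1$ define
\begin{gather*}
\rho=\sqrt{1-2qr^2+q^2r^2}=\sqrt{s^2+(1-q)^2r^2}>0,\\
h=\frac{(1-q)r^2}{\rho},\qquad u=h+\frac{s^2}{\rho},\qquad v=h-\frac{s^2}{(K_1-1)\rho}.
\end{gather*}
For $q=1$ put $\rho=u=s$, $h=0$ and $v=-s/(K_1-1)$, which agrees with these formulas when $r<1$. If $\rho>0$, we say that \emph{structure $S(q)$} holds when, for all known $k\ne l$ and all unknown $j$,
\begin{itemize}
\item (collapse) $\x=\xb_k=q\xt+\rho\w_k$ for every $\x\in\mathcal F_k$;
\item (equiangular) $\ip{\xb_k}{\xb_l}=\dfrac{K_1r^2-1}{K_1-1}$ and $\ip{\w_k}{\w_l}=\dfrac{K_1(1-q)^2r^2/\rho^2-1}{K_1-1}$;
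\item (isogonal) $\ip{\w_k}{\xb_k}=u$, $\ip{\w_l}{\xb_k}=v$ and $\ip{\w_k}{\xt}=h$;
\item (minority collapse) $\ip{\w_j}{\xb_k}=-r$, $\ip{\w_j}{\w_k}=-(1-q)r/\rho$, and $\w_j=-\xt/r$ if $r\ne0$;
\item (biases) $b_k=b^\star$ and $b_j=b^\dag$, with $b^\star$ as specified below.
\end{itemize}

\begin{theorem}\label{thm:osbce}
Let $d\ge K_1-1$, and let $b^\star$ be the root of Eq.~\eqref{eq:bias} with $(K,\gamma,\lambda)$ replaced by $(K_1,\gamma s,1)$. Then
\begin{equation}\label{eq:osbce}
f_{\rm bce}\ge\varphi(b^\star-\gamma s)+(K_1-1)\,\varphi\Big(-\frac{\gamma s}{K_1-1}-b^\star\Big)+(K-K_1)\,\varphi(-\gamma r-b^\dag).
\end{equation}
For $r<1$, equality is equivalent to $S(1)$. Along any sequence on which $f_{\rm bce}$ tends to its infimum, $r\to0$ and $b^\dag\to+\infty$.
\end{theorem}

\begin{theorem}\label{thm:osce}
Let $d\ge K_1-1$ and $b^\star=\bar b$. There is a $q\in(0,1)$ with
\begin{equation}\label{eq:q}
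b^\dag-b^\star=\log\frac{(K-K_1)\,q}{K_1(1-q)}-\gamma r-\gamma v,
\end{equation}
and for any such $q$,
\begin{equation}\label{eq:osce}
f_{\rm ce}\ge\log(1+c_1+c_2),\qquad c_1=(K_1-1)\e^{\gamma(v-u)},\quad c_2=K_1\frac{1-q}{q}\e^{\gamma(v-u)}.
\end{equation}
Equality is equivalent to $S(q)$. Along any sequence on which $f_{\rm ce}$ tends to its infimum, $r\to0$, $q\to1$ and $b^\dag-b^\star\to+\infty$.
\end{theorem}
\begin{proof}
Both theorems are proved together in Appendix~\ref{app:os}.
\end{proof}

These are Theorems 2 and 3 of \citet{li26}, with $b^\dag$ and $q$ (their $q^\star$) made explicit. Their third constant is $c_3=\rho\,\e^{\gamma(v-u)}/q$. Substituting $c_1/c_3=(K_1-1)q/\rho$ and $c_2/c_3=K_1(1-q)/\rho$ turns their formulas into $S(q)$.

The condition $r<1$ in Theorem~\ref{thm:osbce} is absent from their statement, but it is needed. Let all features and all known classifier vectors equal one unit vector $\x$, and take $b_k=\gamma+b^\star$ for known $k$ and $\w_j=-\x$, $b_j=b^\dag$ for unknown $j$. Then Eq.~\eqref{eq:osbce} is an equality although $\ip{\w_k}{\w_l}=1$.

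\subsection{Extensions to Contrastive Losses}\label{sec:cl}
Suppose again that no class is empty. The re-balanced contrastive losses of \citet{li26} are
\begin{align*}
f_{\rm soft}&=\E\bigg[\log\sum_{j=1}^K\frac1{n_j}\sum_{\bm y\in\mathcal F_j}\e^{\gamma\ip{\bm y}{\x}}-\frac1{n_k}\sum_{\bm y\in\mathcal F_k}\gamma\ip{\bm y}{\x}\bigg],\\
f_{\rm sigm}&=\E\bigg[\frac1{n_k}\sum_{\bm y\in\mathcal F_k}\varphi\big(b_k-\gamma\ip{\bm y}{\x}\big)+\lambda\sum_{j\ne k}\frac1{n_j}\sum_{\bm y\in\mathcal F_j}\varphi\big(\gamma\ip{\bm y}{\x}-b_j\big)\bigg].
\end{align*}
Their Theorem 4 is a corollary of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:cl}
Let $n_k\ge1$ for all $k$, and let $d\ge K-1$. The minimizers of $f_{\rm soft}$ are the configurations with $\x=\xb_k$ for all $\x\in\mathcal F_k$ and $\ip{\xb_k}{\xb_j}=-\frac1{K-1}$ for all $j\ne k$. The minimizers of $f_{\rm sigm}$ are the same configurations with every bias equal to the root of Eq.~\eqref{eq:bias}.
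\end{theorem}
\begin{proof}
See Appendix~\ref{app:cl}.
\end{proof}

Comparing a contrastive loss with the classifier formed by the class means is a known device \citep{arora,koromilas}. We sample one feature from each class instead, so that the classifier vectors have unit length.

\section{Conclusion}
The NC theorem for class-wise averaged losses follows from two facts. The loss lies above its tangent plane at the NC decision vector, and the class-wise average of that plane is a constant plus two squares. The class sizes play no part, because the computation uses only that the label is uniformly distributed. The open-set and contrastive theorems rest on the same computation.

\section*{Appendix: Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thetheorem}{S.\arabic{theorem}}

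\section{Proofs}
We drop the index $\mu$ when an argument applies to both losses.

\subsection{Basics}
\begin{lemma}\label{lem:tangent}
For $\z,\z'\in\mathbb R^K$, the gap $D=\ell_k(\z)-\ell_k(\z')-\ip{\nabla\ell_k(\z')}{\z-\z'}$ is nonnegative. If $D=0$, then $\z=\z'$ for BCE, and $\z-\z'\in\mathbb R\bm1$ for CE.
\end{lemma}
\begin{proof}
BCE is strictly convex because $\varphi''>0$. For CE, let $\bm p$ be the Softmax of $\z'$ and $\bm t=\z-\z'$. Then $\nabla\ell_k(\z')=\bm p-\bm e_k$ and $D=\log\sum_jp_j\e^{t_j}-\sum_jp_jt_j$, so the claim is the weighted AM--GM inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix $(\bm W,\bm b,\mathcal F)$. For CE put $b^\star=\bar b$. For BCE let $b^\star$ solve
\begin{equation}\label{eq:balance}
\sigma(b-\gamma)=\lambda(K-1)\,\sigma\big(-\tfrac{\gamma}{K-1}-b\big),
\end{equation}
which is Eq.~\eqref{eq:bias} after clearing denominators. The left side increases from $0$ and the right side decreases to $0$, so there is exactly one root.

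Let $\z^k$ have entry $\gamma-b^\star$ in position $k$ and $-\frac\gamma{K-1}-b^\star$ elsewhere. Its mean entry is $-b^\star$. The entries of $\nabla\ell_k(\z^k)$ outside position $k$ are equal and positive, and all its entries sum to zero. For CE this holds because the gradient is $\bm p-\bm e_k$, and for BCE the zero sum is Eq.~\eqref{eq:balance}. Hence
\[
\nabla\ell_k(\z^k)=\alpha\big(\tfrac1K\bm1-\bm e_k\big),\qquad\alpha>0.
\]
Neither $\alpha$ nor $f^\star:=\ell_k(\z^k)$ depends on $k$ or on $(\bm W,\bm b,\mathcal F)$, since CE is unchanged by a common shift of its arguments. For $\x\in\mathcal F_k$, let $D$ be the gap of Lemma~\ref{lem:tangent} with $\z=\z(\x)$ and $\z'=\z^k$, so that
\[
\ell_k(\z(\x))-f^\star=D+\alpha\big(\gamma-\gamma\ip{\w_k-\wb}{\x}+b_k-\bar b\big).
\]
Take the average. The biases cancel, $\E\ip{\wb}{\x}=\E\ip{\w_k}{\xt}$, and $\E\|\x-\xt\|^2=1-\|\xt\|^2$. Therefore
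\[
f-f^\star-\E D=\alpha\gamma\big(1-\E\ip{\w_k}{\x-\xt}\big)=\frac{\alpha\gamma}2\Big(\E\|\x-\xt-\w_k\|^2+\|\xt\|^2\Big).
\]
This is Eq.~\eqref{eq:identity}, and it shows that $f\ge f^\star$.

Eqs.~\eqref{eq:nc1}--\eqref{eq:nc3} can be satisfied, because a regular simplex with $K$ vertices fits in $\mathbb R^{K-1}$. They give $\z(\x)=\z^k$, so $f=f^\star$. Conversely, let $f=f^\star$. The squares vanish, so $\xt=\bm0$ and $\x=\w_k$, and hence $\wb=\bm0$. Also $D=0$, so $\z(\w_k)=\z^k$; for CE the multiple of $\bm1$ is zero because both vectors have mean entry $-\bar b$. Entry $k$ of this equation is Eq.~\eqref{eq:nc3}, and the other entries are then Eq.~\eqref{eq:nc2}.
\end{proof}

\subsection{Theorems in the Open-set Scenario}\label{app:os}
\begin{proof}[Proof of Theorems~\ref{thm:osbce} and~\ref{thm:osce}]
For BCE put $q=1$. For CE, the bounds $\rho\ge(1-q)r$ and $\rho\ge s$ show that $h$ and $s^2/\rho$ lie in $[0,1]$, so $|v|\le1$. The right side of Eq.~\eqref{eq:q} is thus continuous on $(0,1)$ with limits $-\infty$ and $+\infty$, and a solution $q$ exists. In both cases the definitions give
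\begin{equation}\label{eq:rel}
\frac{u+(K_1-1)v}{K_1}=h,\qquad u-qh=\rho,\qquad\E\|\x-q\xt\|^2=\rho^2.
\end{equation}

\emph{The lower bound.} Let $\z^k$ have entry $\gamma u-b^\star$ in position $k$, $\gamma v-b^\star$ in the other known positions, and $-\gamma r-b^\dag$ in the unknown positions. Eq.~\eqref{eq:q} can be written as
\begin{equation}\label{eq:q2}
(K-K_1)\,\e^{-\gamma r-b^\dag}=K_1\frac{1-q}q\,\e^{\gamma v-b^\star},
\end{equation}
so $B:=\ell_k(\z^k)$ is the bound claimed in Eq.~\eqref{eq:osbce} or Eq.~\eqref{eq:osce}. Let $\bm\pi$ and $\bm\pi'$ be the uniform probability vectors on the known and on the unknown classes. Then
\[
\nabla\ell_k(\z^k)=\alpha(q\bm\pi-\bm e_k)+\beta\bm\pi'
\]
for some $\alpha,\beta>0$ independent of $k$. For BCE, this is Eq.~\eqref{eq:balance} with parameters $(K_1,\gamma s,1)$, whose root is unique for $s=0$ as well. For CE, define $\alpha$ by writing the known entries outside position $k$ as $\alpha q/K_1$. By Eq.~\eqref{eq:q2} the unknown entries total $\beta=\alpha(1-q)$, and entry $k$ agrees because both sides sum to zero.

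Let $D$ be the gap at $\z(\x)$ and $\z^k$, and average as before using Eq.~\eqref{eq:rel}. The unknown biases cancel by the definition of $b^\dag$. The known biases contribute $\alpha(1-q)(\bar b-b^\star)$, which is zero for both losses. What remains is
\begin{equation}\label{eq:osid}
f-B=\E D+\alpha\gamma\big(\rho-\E\ip{\w_k}{\x-q\xt}\big)+\frac{\beta\gamma}{K-K_1}\sum_{j>K_1}\big(r+\ip{\w_j}{\xt}\big).
\end{equation}
The middle bracket equals $\E\|\x-q\xt-\rho\w_k\|^2/(2\rho)$ if $\rho>0$, and it is zero if $\rho=0$. Each term of the last sum is nonnegative. Hence $f\ge B$.

\emph{Equality.} Let $\rho>0$. Structure $S(q)$ gives $\z(\x)=\z^k$, so $f=B$. Conversely, let $f=B$, so that every term of Eq.~\eqref{eq:osid} vanishes. For unknown $j$ we get $\ip{\w_j}{\xt}=-r$, and so $\w_j=-\xt/r$ if $r\neq0$. Each known class collapses, with
\begin{equation}\label{eq:wk}
\rho\w_k=\xb_k-q\xt,\qquad\text{and hence}\qquad\rho\wb=(1-q)\xt.
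\end{equation}
Taking squared norms in the first equation gives $\ip{\xb_k}{\xt}=r^2$. It follows that $\ip{\w_k}{\xb_k}=u$ and $\ip{\w_k}{\xt}=\ip{\wb}{\xb_k}=h$. Now $D=0$ gives $\z(\xb_k)=\z^k$; for CE we use that the known entries of both vectors have mean $\gamma h-\bar b$.

Entry $k$ of this equation gives $b_k=b^\star$, and the other known entries then give $\ip{\w_l}{\xb_k}=v$. An unknown entry $j$, averaged over $k$, gives $b_j=b^\dag$, and then $\ip{\w_j}{\xb_k}=-r$ for each $k$. Finally, Eq.~\eqref{eq:wk} yields
\[
\ip{\xb_k}{\xb_l}=\rho v+qr^2,\qquad\rho\ip{\w_k}{\w_l}=v-qh,\qquad\rho\ip{\w_k}{\w_j}=-(1-q)r,
\]
which are the remaining relations of $S(q)$.

\emph{Approach to the infimum.} Let $f^\circ$ be the loss with the unknown coordinates deleted, and let $f^\star$ be its minimum, given by Theorem~\ref{thm:main} for $K_1$ classes. We have $f\ge f^\circ$, and $f\to f^\circ$ when all unknown biases tend to $+\infty$. So $\inf f=f^\star$. If $f\to f^\star$, then $f-f^\circ\to0$ and $f^\circ\to f^\star$, and Eq.~\eqref{eq:identity} for $f^\circ$ gives $r\to0$.

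For BCE, some unknown bias is at most $b^\dag$, so $f-f^\circ\ge\varphi(-\gamma-b^\dag)$ and $b^\dag\to+\infty$. For CE, $f^\star=\log(1+c_0)$ with $c_0=(K_1-1)\e^{-\gamma K_1/(K_1-1)}$. Since $s^2/\rho\le1$, we have $c_1\ge c_0$ and $c_2\ge c_0(1-q)/q$. Thus $f\ge\log(1+c_0/q)$, which forces $q\to1$. Eq.~\eqref{eq:q} and $|v|\le1$ then give $b^\dag-b^\star\to+\infty$.
\end{proof}

\subsection{Theorem in Contrastive Learning}\label{app:cl}
\begin{proof}[Proof of Theorem~\ref{thm:cl}]
Draw each row $\w_j$ of $\bm W$ uniformly from $\mathcal F_j$, independently of the pair $(k,\x)$. By linearity, and by concavity of the logarithm, respectively,
\[
f_{\rm sigm}=\E_{\bm W}f_{\rm bce}(\bm W,\bm b,\mathcal F)\ge f^\star_{\rm bce},\qquad
f_{\rm soft}\ge\E_{\bm W}f_{\rm ce}(\bm W,\bm0,\mathcal F)\ge f^\star_{\rm ce}.
\]
On the stated configurations $\bm W$ is deterministic and equality holds throughout. Conversely, if either loss equals its lower bound, then each possible $\bm W$ completes $\mathcal F$ and the biases to a minimizer of the corresponding classification loss. Theorem~\ref{thm:main}, applied to any one of them, gives the stated configuration.
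\end{proof}

\end{document}
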